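# A Short Proof of the Equilibrium Characterization for Scalar-Parameterized Two-Sided Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the two-sided market of Ndrio, Alshehri and Bose, with increasing concave utilities, increasing convex costs, both continuously differentiable, and no pivotal supplier. We give a short proof that a Nash equilibrium exists and that every equilibrium allocation is the unique solution of their convex program. The proof treats both sides of the market at once. It rests on one inequality for unilateral deviations and on the intermediate value theorem. The equilibrium bids are unique when costs are also differentiable across zero output, as well as when total inelastic demand is not an integer multiple of a firm's capacity. In the remaining case we describe all equilibria and show that there can be a continuum of them. We also give counterexamples to the accompanying welfare and markup bounds, and prove corrected versions.

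## 1 Introduction

In a uniform-price market with scalar-parameterized bids, each participant reports one number, which selects a demand or supply curve from a fixed family. Ndrio et al. (2020) study such a market with strategic consumers and capacity-constrained strategic suppliers. Their main result, Theorem 2 of that paper, states that if no supplier is pivotal, there is a unique Nash equilibrium and its allocation maximizes a modified social welfare. Their proof has five steps. It excludes degenerate bids on each side, derives Karush–Kuhn–Tucker (KKT) conditions for consumers and for suppliers, examines the Hessian of the modified welfare, derives its KKT conditions, and matches these systems in both directions. We ask: *can one see directly that strategic participants act as price-takers with modified valuations?*

The modified welfare goes back to Hajek and Gopalakrishnan (2002) and Johari and Tsitsiklis (2004), who analyzed the proportional mechanism of Kelly (1997). It was carried over to suppliers by Johari and Tsitsiklis (2011), and to capacity constraints by Xu et al. (2016) and Lin and Bitar (2017). Caragiannis et al. (2026) use it for a family of one-sided mechanisms. A second line of work assigns each player a demand at every price and then solves a single clearing equation. See Maheswaran and Başar (2003), the share functions of Cornes and Hartley (2005), and, for a different two-sided game, Dickson and Hartley (2008). Signed trades are used in the prosumer market of Alawad et al. (2023), and Correa et al. (2024) study proportional sharing with endowments. To our knowledge, these analyses identify best responses through first-order conditions.

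We borrow the modified valuations, the signed trades and the clearing equation. What we add is a direct comparison of two bids, inequality (11) below. Up to a positive factor, a player's gain from any deviation is at most the gain of a price-taker who has the modified valuation and makes the same change of quantity. This identifies the best response outright. We never differentiate a payoff with respect to a bid or check its concavity, and we need no KKT system. The same computation covers consumers, suppliers, binding capacities and deviations to negative supply. The proof uses only one-variable calculus and no result from the works above.

Section 2 recalls the model. Section 3 solves the price-taking market with modified valuations, and Section 4 states the equilibrium theorem. Section 5, which that theorem does not need, treats welfare and markups. Section 6 gives examples showing why some of the original statements must be qualified, and Section 7 concludes. The proofs are collected in the appendices, and those of the equilibrium theorem occupy Appendices A–C. Statements attributed to Ndrio et al. (2020) refer to the arXiv version of March 2020.

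*Notation:* Boldface letters denote vectors. Derivatives at the endpoints of an interval are taken from inside it. In particular, $C_j'(0)$ is a right derivative.

## 2 The Market Model

Let $\mathcal M$ and $\mathcal N$ be disjoint sets of $M\ge1$ consumers and $N$ suppliers. Each consumer must receive at least $d_0\ge0$, and each supplier has capacity $\kappa_0>0$.

**Assumption 1.** Each utility $U_i$ is concave, strictly increasing and continuously differentiable on $[d_0,\infty)$, with $U_i(d_0)=0$. Each cost $C_j$ vanishes on $(-\infty,0]$ and is convex, strictly increasing and continuously differentiable on $[0,\infty)$.

This allows $C_j'(0)>0$, that is, a kink at zero output. If $C_j$ is required to be differentiable on the whole line, then $C_j'(0)=0$. The original assumption can be read either way, and we cover both readings.

**Assumption 2.** No supplier is pivotal: $(N-1)\kappa_0>Md_0$.

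Equivalently, the flexible capacity $\zeta:=N\kappa_0-Md_0$ exceeds $\kappa_0$. An allocation $(\mathbf d,\mathbf s)$ is *feasible* if

$$
\sum_{i\in\mathcal M}d_i=\sum_{j\in\mathcal N}s_j,\qquad d_i\ge d_0,\qquad 0\le s_j\le\kappa_0. \tag{1}
$$

It is *efficient* if it maximizes $\mathbb S(\mathbf d,\mathbf s):=\sum_iU_i(d_i)-\sum_jC_j(s_j)$ subject to (1).

In the game $\mathcal G$, every player $k\in\mathcal M\cup\mathcal N$ submits a bid $\theta_k\ge0$. The price and the quantities are

$$
p=\frac1\zeta\sum_k\theta_k,\qquad d_i=d_0+\frac{\theta_i}{p},\qquad s_j=\kappa_0-\frac{\theta_j}{p}, \tag{2}
$$

with $d_i=d_0$ and $s_j=\kappa_0$ if all bids are zero. Consumer $i$ earns $U_i(d_i)-pd_i$, and supplier $j$ earns $ps_j-C_j(s_j)$. A bid profile is a (pure) *Nash equilibrium* if each bid is a best response to the others.

## 3 Perfect Competition With Modified Valuations

The modified utilities and costs of Ndrio et al. (2020) are

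$$
\begin{aligned}
\tilde U_i(d)&:=\Big(1-\frac{d}{\zeta+d_0}\Big)U_i(d)+\frac1{\zeta+d_0}\int_{d_0}^{d}U_i(t)\,dt,\\
\tilde C_j(s)&:=\Big(1+\frac{s}{\zeta-\kappa_0}\Big)C_j(s)-\frac1{\zeta-\kappa_0}\int_0^{s}C_j(t)\,dt,
\end{aligned} \tag{3}
$$

and their convex program is

$$
\text{maximize}\quad\sum_{i\in\mathcal M}\tilde U_i(d_i)-\sum_{j\in\mathcal N}\tilde C_j(s_j)\quad\text{subject to (1)}. \tag{4}
$$

We regard a sale as a negative purchase, so that there is only one kind of player.

| | trade $q_i$ | value $V_i(z)$ | modified value $\tilde V_i(z)$ | $e_i$ | $b_i$ |
|---|---|---|---|---|---|
| consumer | $d_i$ | $U_i(z)$ | $\tilde U_i(z)$ | $d_0$ | $\zeta+d_0$ |
| supplier | $-s_i$ | $-C_i(-z)$ | $-\tilde C_i(-z)$ | $-\kappa_0$ | $0$ |

Put $r_i:=\zeta+e_i$, which is positive by Assumption 2, and note that $\sum_ie_i=-\zeta$. Each $V_i$ is continuous and nondecreasing on $[e_i,r_i]$. It is concave and strictly increasing on $[e_i,b_i]$, and constant on $[b_i,r_i]$. Differentiating (3) gives

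$$
\tilde V_i'(z)=m_i(z):=\Big(1-\frac z{r_i}\Big)V_i'(z), \tag{5}
$$

where at $z=b_i$ we use left derivatives. The constraints (1) imply $d_i\le\zeta+d_0$. Hence (4) is the problem of maximizing $\sum_i\tilde V_i(q_i)$ subject to $\sum_iq_i=0$ and $e_i\le q_i\le b_i$.

**Lemma 1.** *Suppose Assumptions 1–2 hold.*

*(a) The function $m_i$ is continuous and strictly decreasing on $[e_i,b_i]$. For $p>0$, the unique maximizer of $\tilde V_i(z)-pz$ over $[e_i,r_i]$ is*

$$
Q_i(p):=\begin{cases}e_i,&p\ge m_i(e_i),\\ m_i^{-1}(p),&m_i(b_i)<p<m_i(e_i),\\ b_i,&p\le m_i(b_i).\end{cases} \tag{6}
$$

*The function $Q_i$ is continuous and nonincreasing, and $Q_i(p)<r_i$.*

*(b) There is a price $p>0$ with $\sum_iQ_i(p)=0$. At every such price, $(Q_i(p))_i$ is the unique solution of (4).*

We call a price as in (b) a *clearing price*. The lemma is the familiar existence and efficiency of competitive equilibrium, applied to the valuations $\tilde V_i$.

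## 4 Strategic Suppliers and Demanders

Let $B_i:=\sum_{k\ne i}\theta_k$ be the total bid of player $i$'s rivals. Whenever $p>0$, the rules (2) give player $i$'s trade and payoff as

$$
q_i=e_i+\frac{\theta_i}{p},\qquad \pi_i=V_i(q_i)-pq_i,\qquad\text{with}\quad B_i=p\,(r_i-q_i). \tag{7}
$$

The last identity is $B_i=\zeta p-\theta_i$. The following lemma contains all of the strategic reasoning.

**Lemma 2.** *Suppose Assumptions 1–2 hold, and fix the bids of player $i$'s rivals. If $B_i=0$, she has no best response. If $B_i>0$, a bid is a best response if and only if the resulting trade and price satisfy $q_i=Q_i(p)$.*

Nash equilibria therefore correspond to clearing prices, which gives the main result.

**Theorem 1.** *Suppose Assumptions 1–2 hold.*

*(a) The game $\mathcal G$ has a Nash equilibrium. Program (4) has a unique solution $(\tilde{\mathbf d},\tilde{\mathbf s})$, and this is the allocation at every Nash equilibrium.*

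*(b) The Nash equilibrium is unique if $\tilde d_i>d_0$ for some consumer or $0<\tilde s_j<\kappa_0$ for some supplier. This condition always holds if $C_j'(0)=0$ for all $j$. It also always holds if $Md_0/\kappa_0$ is not an integer.*

*(c) If the condition in (b) fails, the Nash equilibria are exactly the profiles in which consumers bid zero and supplier $j$ bids $p(\kappa_0-\tilde s_j)$, where*

$$
\max\Big(\{\tilde U_i'(d_0):i\in\mathcal M\}\cup\{\tilde C_j'(\kappa_0):\tilde s_j=\kappa_0\}\Big)\;\le\;p\;\le\;\min\{C_j'(0):\tilde s_j=0\}. \tag{8}
$$

If costs are differentiable on the whole line, parts (a) and (b) give Theorem 2 of Ndrio et al. (2020) in full. If kinks at zero are allowed, they give all of it except uniqueness of the bids in case (c). There the original claim holds precisely when (8) is a single point, and Example 1 shows that it can fail. The last step of the original proof passes from a unique allocation to unique bids, which also requires a unique price. The distinction appears in the one-sided model of Lin and Bitar (2017), who establish a unique production profile together with upper and lower bounds on prices.

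## 5 Efficiency Loss and Price Markups

Let $(\mathbf d^*,\mathbf s^*)$ be efficient and put $\rho:=\zeta/(\zeta-\kappa_0)$. At an equilibrium with price $p$, the Lerner index is $\mathsf{LI}:=1-\max_jC_j'(\tilde s_j)/p$. Theorem 3 of Ndrio et al. (2020) asserts that

$$
\mathbb S(\tilde{\mathbf d},\tilde{\mathbf s})\ge\frac34\sum_iU_i(d_i^*)-\rho\sum_jC_j(s_j^*)\qquad\text{and}\qquad\mathsf{LI}\le\frac{\kappa_0}{\zeta}. \tag{9}
$$

Both inequalities can fail under Assumptions 1–2, as Examples 2 and 3 show. The proof of the first contains an approximation that neglects $d_0$. The proof of the second presumes that some supplier is below capacity. The following version is valid.

**Theorem 2.** *Suppose Assumptions 1–2 hold. At every Nash equilibrium,*

$$
\mathbb S(\tilde{\mathbf d},\tilde{\mathbf s})\ge\alpha\sum_iU_i(d_i^*)-\rho\sum_jC_j(s_j^*),\qquad
\alpha:=\begin{cases}\dfrac34-\dfrac{d_0}{4\zeta},&d_0\le\zeta,\\[2mm]\dfrac{\zeta}{\zeta+d_0},&d_0>\zeta.\end{cases}
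$$

*If some supplier produces less than $\kappa_0$, then also $\mathsf{LI}\le\kappa_0/\zeta$.*

For $d_0=0$ this recovers the coefficient $3/4$. The argument adapts the variational inequality used in the original proof; see also Correa et al. (2013).

## 6 Illustrative Examples

All three examples satisfy Assumptions 1–2. Costs are specified for $s\ge0$, and each clearing price can be checked from (5) and (6).

**Example 1 (many equilibria).** Let $M=1$, $N=3$ and $d_0=\kappa_0=1$. Take $U(d)=d-1$, $C_1(s)=s$ and $C_2(s)=C_3(s)=3s$. Then $\tilde U'(1)=2/3$, $\tilde C_1'(1)=2$ and $C_2'(0)=C_3'(0)=3$. Every $p\in[2,3]$ is a clearing price, with $\tilde d=1$ and $\tilde{\mathbf s}=(1,0,0)$. For each such $p$, a consumer bid of zero and supplier bids $(0,p,p)$ form a Nash equilibrium.

**Example 2 (welfare).** Let $M=1$, $N=12$, $d_0=24$ and $\kappa_0=3$, so that $\zeta=12$ and $\rho=4/3$. Take $U(d)=7(d-24)$ and $C_j(s)=s^2/2$. Since $\tilde C_j'(2)=22/9$ and $\tilde U'(24)=21/9$, the price $22/9$ clears the market with $\tilde d=24$ and $\tilde s_j=2$. Equilibrium welfare is $-24$. The efficient allocation uses all capacity, with utility $84$ and cost $54$. The first inequality in (9) would require $-24\ge63-72=-9$.

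**Example 3 (markup).** Let $M=2$, $N=3$, $d_0=1$ and $\kappa_0=2$, so that $\zeta=4$. Take $U_i(d)=15(d-1)$ and $C_j(s)=s^2/2$. Since $\tilde U_i'(3)=6$ and $\tilde C_j'(2)=4$, the price $6$ clears the market with $\tilde d_i=3$ and $\tilde s_j=2$. Then $\mathsf{LI}=2/3$, whereas $\kappa_0/\zeta=1/2$.

## 7 Conclusion

Under Assumptions 1–2, one comparison of payoffs shows that the Nash equilibria of the two-sided market are the competitive equilibria of the market with modified valuations. Existence, the convex program and the exact extent of uniqueness then follow from the scalar equation $\sum_iQ_i(p)=0$. Its left side is continuous and nonincreasing, so an equilibrium price can be approximated by bisection.

## A Proof of Lemma 1

(a) On $[e_i,b_i)$, both factors in (5) are positive. The first is strictly decreasing and the second is nonincreasing. So $m_i$ is continuous, nonnegative and strictly decreasing on $[e_i,b_i]$. It vanishes on $(b_i,r_i]$. The derivative $m_i(z)-p$ of $\tilde V_i(z)-pz$ is therefore positive to the left of the point (6) and negative to its right, so that point is the unique maximizer. Continuity and monotonicity of $Q_i$ follow from those of $m_i^{-1}$. Finally, $Q_i(p)<r_i$ because $m_i(r_i)=0<p$ for a consumer and $b_i=0<r_i$ for a supplier.

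(b) The continuous function $\sum_iQ_i(p)$ tends to $\sum_ib_i>0$ as $p\downarrow0$, and equals $\sum_ie_i=-\zeta<0$ for large $p$. Hence it has a zero. At any zero $p$, the vector $q_i=Q_i(p)$ is feasible, and every other feasible $\mathbf z$ satisfies

$$
\sum_i\tilde V_i(z_i)=\sum_i\big(\tilde V_i(z_i)-pz_i\big)<\sum_i\big(\tilde V_i(q_i)-pq_i\big)=\sum_i\tilde V_i(q_i).\qquad\blacksquare
$$

## B Proof of Lemma 2

We drop the index $i$. If $B=0$, a bid $\theta>0$ earns $V(r)-\theta r/\zeta$, and the zero bid earns $V(e)<V(r)$. The supremum $V(r)$ is not attained, so there is no best response. Now let $B>0$.

**Step 1. Some Bid Satisfies $q=Q(p)$.** The difference $q-Q(p)$ is continuous in the player's bid. It is nonpositive at $\theta=0$, where $q=e$. It is positive for large $\theta$, where $Q(p)=e<q$. So it vanishes at some bid.

**Step 2. Such a Bid Beats Every Other Bid.** Let it yield the trade $q=Q(p)$, price $p$ and payoff $\pi$. By (7), any other bid yields a trade $z\in[e,r)$ with $z\ne q$, at price $B/(r-z)$. Call its payoff $\pi'$. Since $B=p(r-q)$, the payment changes by

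$$
\frac{Bz}{r-z}-\frac{Bq}{r-q}=\frac{p\,(z-q)}{1-z/r}. \tag{10}
$$

Therefore

$$
\begin{aligned}
\Big(1-\frac zr\Big)(\pi'-\pi)
&=\int_q^z\Big(1-\frac zr\Big)V'(t)\,dt-p(z-q)\\
&\le\int_q^z\Big(1-\frac tr\Big)V'(t)\,dt-p(z-q)\\
&=\big(\tilde V(z)-pz\big)-\big(\tilde V(q)-pq\big).
\end{aligned} \tag{11}
$$

The inequality holds because $V'\ge0$ gives $\int_q^z(z-t)V'(t)\,dt\ge0$ for either order of $q$ and $z$. The last line is negative by Lemma 1(a), and $1-z/r>0$. Hence $\pi'<\pi$.

Thus a bid with $q=Q(p)$ exists, and any such bid is the unique best response. This proves both directions. $\blacksquare$

## C Proof of Theorem 1

**Step 1. Equilibria Correspond to Clearing Prices.** At a Nash equilibrium, Lemma 2 gives $p>0$ and $q_i=Q_i(p)$ for all $i$. Trades sum to zero, so $p$ is a clearing price and

$$
\theta_i=p\,\big(Q_i(p)-e_i\big). \tag{12}
$$

Conversely, let $p$ be a clearing price. The bids (12) are nonnegative and sum to $p\zeta$, so they produce the price $p$ and the trades $Q_i(p)$. Moreover $B_i=p(r_i-Q_i(p))>0$, so they form an equilibrium by Lemma 2. Part (a) now follows from Lemma 1(b).

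**Step 2. The Set of Clearing Prices.** Let $\tilde{\mathbf q}$ be the solution of (4). By Lemma 1(b), $p$ is a clearing price exactly when $Q_i(p)=\tilde q_i$ for all $i$. Under the condition in (b), some player has $e_i<\tilde q_i<b_i$, since consumers always have $\tilde q_i<r_i=b_i$. Then (6) forces $p=m_i(\tilde q_i)$, and (12) determines the bids.

Otherwise every consumer receives $d_0$ and every supplier produces $0$ or $\kappa_0$. By (6), the clearing prices are then exactly those in (8), which proves (c). In this case $Md_0=k\kappa_0$, where $k<N$ is the number of producing suppliers. Some supplier $j$ is therefore idle, and $C_j'(0)\ge p>0$. So this case cannot occur if $Md_0/\kappa_0$ is not an integer, or if all $C_j'(0)$ vanish. This completes (b). $\blacksquare$

## D Proof of Theorem 2

**Step 1. The Welfare Bound.** Let $\mathbf q^*$ be the efficient trades and put $w_i:=1-\tilde q_i/r_i>0$. Concavity of $V_i$, followed by (6), gives

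$$
w_i\big(V_i(q_i^*)-V_i(\tilde q_i)\big)\le m_i(\tilde q_i)(q_i^*-\tilde q_i)\le p\,(q_i^*-\tilde q_i).
$$

The right sides sum to zero, so

$$
\mathbb S(\tilde{\mathbf d},\tilde{\mathbf s})\ge\sum_i\Big[(1-w_i)V_i(\tilde q_i)+w_iV_i(q_i^*)\Big].
$$

For a supplier, $1\le w_i\le\rho$ and $V_i\le0$, so the bracket is at least $-\rho\,C_i(s_i^*)$.

For a consumer, put $\gamma:=\zeta/(\zeta+d_0)$ and $t:=(\tilde d_i-d_0)/\zeta\in[0,1]$. Then $w_i=\gamma(1-t)\le1$. Concavity, monotonicity and $U_i(d_0)=0$ give $U_i(\tilde d_i)\ge t\,U_i(d_0+\zeta)\ge t\,U_i(d_i^*)$. The bracket is thus at least $\big(t+\gamma(1-t)^2\big)U_i(d_i^*)$. The minimum of $t+\gamma(1-t)^2$ over $[0,1]$ is $1-1/(4\gamma)$ if $\gamma\ge1/2$, and $\gamma$ otherwise. This minimum equals $\alpha$.

**Step 2. The Markup Bound.** If $\tilde s_j<\kappa_0$, then $\tilde q_j>e_j$, and (6) gives $p\le m_j(\tilde q_j)\le\rho\,C_j'(\tilde s_j)$. Hence $\mathsf{LI}\le1-1/\rho=\kappa_0/\zeta$. $\blacksquare$
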